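# On the Shortest Windows for Universal Prediction of Ergodic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster facing an unknown stationary ergodic source can make its average error since the first round vanish almost surely, but it cannot do the same for its current error. Both facts date from the 1970s. We determine what happens in between, when the error is averaged over the last $\ell(t)$ rounds. No sublinear window is achievable, even for binary sources. We then find the trade-off between the window and the memory of the source. With finite predictive information, the shortest achievable window has order exactly $t/\log t$. With exponentially decaying memory, it is a power of $t$ whose exponent we identify. One polynomial-time forecaster attains all these thresholds. Finally, we characterize the achievable weighted averages by a covering condition on the integers, under a mild restriction on the weights when the alphabet is finite.

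## 1 Introduction

Estimating the law of the next symbol is the basic task behind compression, sequential decision making and language modeling. Cover (1975) asked whether it can be done assuming only that the source is stationary and ergodic. The answer depends on how the errors are aggregated. There are three natural almost-sure requirements, in decreasing order of strength.

- *Pointwise* consistency: the error in round $t$ tends to zero.
- *Sliding-window* consistency: the average error over the last $\ell(t)$ rounds tends to zero.
- *Cesàro* consistency: the average error over all $t$ rounds tends to zero.

The two extremes are classical. Pointwise consistency is impossible (Bailey, 1976; Ryabko, 1988; Györfi et al., 1998), and Cesàro consistency is possible (Bailey, 1976; Ornstein, 1978; Algoet, 1992). Later work recovered pointwise guarantees by letting the forecaster abstain (Morvai, 2003), or by assuming that the conditional probabilities are continuous in the past (Morvai and Weiss, 2005). See Morvai and Weiss (2007) for a survey.

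To our knowledge, the middle requirement has not been resolved. It matters because a Cesàro guarantee allows arbitrarily long stretches of useless forecasts.

Existing results point in opposite directions. Adaptive online algorithms compete with any fixed predictor on all windows much longer than $\log t$ (Hazan and Seshadhri, 2009; Daniely et al., 2015), and fixed Markov predictors approximate the optimal one. On the other hand, the pointwise ergodic theorem fails for short moving averages (Akcoglu and del Junco, 1975; Bellow et al., 1990). That failure concerns a fixed function of the process, whereas a forecaster keeps learning. Neither line of work answers the following question:

> *How short can a window be, if the average forecasting error on it must vanish almost surely?*

| Sources | Memory weight $\psi(k)$ | Achievable if and only if |
|---|---|---|
| All stationary ergodic | $1$ | $\ell(t)=\Omega(t)$ |
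| Finite predictive information | $1+k$ | $\ell(t)=\Omega(t/\log t)$ |
| Polynomial memory decay | $(1+k)^\beta$ | $\ell(t)=\Omega(t/\log^\beta t)$ |
| Exponential decay, with $\ell(t)=\lceil t^a\rceil$ | $m^{\beta k}$ | $a\ge 1/(1+\beta)$ |

*Table 1: Sliding-window consistency over an alphabet of size $m$. The classes are defined in (1). Sufficiency in the first row is classical. The other seven implications are proved here.*

### Contributions and Techniques

**Lower bounds.** We show that no forecaster is consistent on windows below the thresholds of Table 1 (Theorem 1). In the first three rows, every forecaster can be made almost as bad as uniform guessing on infinitely many windows, while the true conditional law predicts those windows perfectly.

**Upper bounds.** A standard mixture of Markov predictors with restarts attains every threshold, without knowing the window or the class (Theorem 2).

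**General averages.** We characterize which other weighted averages of the error can be made to vanish (Theorem 3). For example, the average over the times $1,4,9,\dots$ can, and the average over the checkpoints $2,4,8,\dots$ cannot. The criterion differs between finite and infinite alphabets.

**Techniques.** The classical counterexamples produce one bad round at a time. We produce a block of bad rounds by planting a rare random word in which every short substring reveals its own position. For the upper bound, we split the error into the regret on an interval and the distance between a fixed and a moving comparator. This is a standard route to dynamic regret (Zhang et al., 2018), which Cai et al. (2025) use to bound average duality gaps in games. Here the second term is controlled by a weighted martingale inequality.

## 2 Preliminaries

A *source* is a stationary ergodic process $(X_t)_{t\in\mathbb Z}$. Its alphabet is $\{0,\dots,m-1\}$, with $m\ge2$, unless stated otherwise. Write $X_s^t=(X_s,\dots,X_t)$ and
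$$M_{k,t}=\mathbb P(X_{t+1}=\cdot\mid X_{t-k+1}^t),\qquad p_t=M_{t,t}.$$

A *forecaster* outputs a distribution $q_t$ as a measurable function of $X_1^t$ and an independent random seed. Its error is the total variation distance $e_t=\mathrm{TV}(q_t,p_t)$.

**Windows.** A *window function* is a nondecreasing, unbounded, integer-valued function with $1\le\ell(t)\le t$. Put
$$I_t=\{t-\ell(t)+1,\dots,t\},\qquad \mathrm{Err}_\ell(t)=\frac1{\ell(t)}\sum_{s\in I_t}e_s .$$
We call $\ell$ *achievable* for a class if some forecaster has $\mathrm{Err}_\ell(t)\to0$ almost surely on every source in the class.

**Memory.** The conditional entropies $h_k=H(X_{k+1}\mid X_1^k)$, measured in nats, decrease to a limit $h_\infty$. For a nondecreasing $\psi:[0,\infty)\to[1,\infty)$, let $\mathcal P_\psi$ be the class of sources with
$$\sum_{k\ge1}\psi(k)(h_{k-1}-h_k)<\infty. \tag{1}$$
For $\psi\equiv1$, this is every source. For $\psi(k)=1+k$, the condition says that $\sum_k(h_k-h_\infty)$ is finite. This sum is the mutual information between past and future, also called the predictive information (Bialek et al., 2001).

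**Lemma 1.** *For $k\le n$, we have $\mathbb E\max_{k\le i\le n}\mathrm{TV}(M_{i,0},M_{k,0})^2\le2(h_k-h_n)$.*

*Proof.* The sequence $(M_{i,0})_i$ is a martingale, so the distances form a submartingale. Apply Doob's $L^2$ inequality, Pinsker's inequality, and the identity $\mathbb E\,\mathrm{KL}(M_{n,0}\|M_{k,0})=h_k-h_n$. ∎

**A universal code.** Let $R_k$ predict the first $k$ symbols uniformly, and later symbols by add-one frequencies within their length-$k$ context. Following Ryabko (1988), we mix over orders and set $R=\sum_{k\ge0}2^{-k-1}R_k$. We write $R(a\mid u)=R(ua)/R(u)$.

**Lemma 2.** *Let $\rho(k,n)=m^{k+1}\ln(1+n/m^k)+k+1$. For every $n\ge k$, every word $x_1^n$ and every order-$k$ transition kernel $\pi$,*
$$R(x_1^n)\ge e^{-\rho(k,n)}\,m^{-k}\prod_{s=k}^{n-1}\pi(x_{s+1}\mid x_{s-k+1}^s).$$

*Proof.* Suppose a context $u$ is visited $N$ times and is followed $N_a$ times by $a$. Its contribution to $R_k$ is
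$$\binom{N+m-1}{m-1}^{-1}\binom{N}{N_0,\dots,N_{m-1}}^{-1}\ge(N+1)^{-m}\prod_a\pi(a\mid u)^{N_a}.$$
Multiply over the $m^k$ contexts and use the concavity of $\ln(N+1)$. ∎

## 3 Lower Bounds for Sliding Windows

**Theorem 1.** *Suppose that, for some $\gamma>0$,*
$$\limsup_{t\to\infty}\frac{t}{\ell(t)\,\psi\big((1+\gamma)\log_m\ell(t)\big)}=\infty .$$
*Let $c<(1-\frac1m)\frac{\gamma}{1+\gamma}$. For every forecaster there is a source in $\mathcal P_\psi$ on which $\limsup_t\mathrm{Err}_\ell(t)\ge c$ almost surely.*

**Remark 1.** The theorem has the following consequences.

1. If $\psi\equiv1$ and $\liminf_t\ell(t)/t=0$, then every $\gamma$ is allowed, so $c$ can be any number below $1-1/m$. This is optimal, since the uniform forecast never has error above $1-1/m$. The same holds below the thresholds in the second and third rows of Table 1.
2. An exponential moving average with discount factor $1-1/\ell(t)$ gives each round of $I_t$ weight at least $1/(e\ell(t))$. So it cannot be made to vanish either.

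### 3.1 Proof Overview

The full proof is in Appendix A. As in Ryabko (1988), the source is a function of a countable Markov chain. It usually emits zeros. At a rate of about $1/t$, it emits a fixed word of length about $\ell(t)$.

The word alternates position counters with a payload, which is drawn at random once and for all. Counters and markers are familiar from positioning sequences (e.g., Berkowitz and Kopparty, 2016). Here they ensure that any $(1+\gamma)\log_m\ell(t)$ consecutive symbols determine their location.

A predictor that knows the source therefore predicts the rest of the word exactly. A forecaster seeing the word for the first time must guess the payload.

The word occupies a fraction of about $\ell(t)/t$ of all rounds, and it creates no memory beyond depth $(1+\gamma)\log_m\ell(t)$. Its contribution to (1) is thus about the reciprocal of the ratio in Theorem 1. We can plant infinitely many such words while keeping the sum finite.

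## 4 Upper Bounds for Sliding Windows

We use the restart mixture of Willems (1996) and Hazan and Seshadhri (2009), applied to $R$. Start from $v_1(1)=1$ and predict
$$q_t=\sum_{i\le t}v_t(i)\,R(\cdot\mid X_{i+1}^t).$$
Then set $v_{t+1}(t+1)=1/(t+1)$ and
$$v_{t+1}(i)=\frac{t}{t+1}\cdot\frac{v_t(i)\,R(X_{t+1}\mid X_{i+1}^t)}{q_t(X_{t+1})}\qquad(i\le t). \tag{2}$$
Since $R_k(x_1^n)=m^{-n}$ for $k\ge n$, each forecast takes polynomially many arithmetic operations.

**Theorem 2.** *Suppose that $\ell(t)/\log t\to\infty$ and that, for every fixed $\kappa>0$,*
$$t=O\Big(\ell(t)\,\psi\big(\log_m\ell(t)-\kappa\big)\Big).$$
*Then the restart mixture has $\mathrm{Err}_\ell(t)\to0$ almost surely on every source in $\mathcal P_\psi$.*

**Corollary 1.**

1. *If $\psi(2x)=O(\psi(x))$, then $\ell$ is achievable for $\mathcal P_\psi$ if and only if $\ell(t)=\Omega(t/\psi(\log t))$.*
2. *If $\psi(x)=m^{\beta x}$ with $\beta>0$, and $0<a\le1$, then $\lceil t^a\rceil$ is achievable if and only if $a\ge1/(1+\beta)$.*

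*Proof.* In part 1, $\psi$ is polynomially bounded. The stated condition therefore gives $\ell(t)\ge\sqrt t$ for large $t$, and Theorem 2 applies. If the condition fails, Theorem 1 applies for every $\gamma$, because $\psi((1+\gamma)\log_m\ell(t))=O(\psi(\log t))$.

In part 2, Theorem 2 applies when $a(1+\beta)\ge1$. Otherwise $a(1+\beta(1+\gamma))<1$ for small $\gamma$, and Theorem 1 applies. ∎

### 4.1 Proof Overview

We first compare the forecaster on $I_t$ with the true order-$k$ predictor, where $k$ is slightly below $\log_m\ell(t)$. We then compare that predictor with $p_s$. The second comparison is governed by the oscillation
$$D_{k,s}=\sup_{i,i'\ge k}\mathrm{TV}(M_{i,s},M_{i',s})^2,$$
which is stationary in $s$ and nonincreasing in $k$. The next two lemmas are proved in Appendix B.

### 4.2 First Step: From Interval Regret to Forecasting Error

**Lemma 3.** *Fix $\eta\in(0,1)$ and integers $0\le k(t)\le\ell(t)$. Almost surely, for all large $t$, writing $k=k(t)$ and $\ell=\ell(t)$,*
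$$\sum_{s\in I_t}e_s^2\le\frac{4m}{\eta}\sum_{s\in I_t}D_{k,s}+4m\eta\ell+mk+\rho(k,\ell)+7\ln(t+1).$$

### 4.3 Second Step: A Weighted Bound on the Oscillation

A union bound over dyadic ranges of time would lose a logarithmic factor. We instead dominate all orders by one integrable stationary sequence.

**Lemma 4.** *Let $G_{K,s}=\sup_{k\ge K}\psi(k)D_{k,s}$. Then*
$$\mathbb E\,G_{K,0}\le64\sum_{n>K}\psi(n)(h_{n-1}-h_n).$$

**Proof of Theorem 2.** Fix $\kappa$, and for large $t$ let $k(t)=\lceil\log_m\ell(t)-\kappa\rceil$. Then $k(t)\to\infty$, and $t\le C\ell(t)\psi(k(t))$ for some constant $C$. For each fixed $K$ and all large $t$,
$$\frac1{\ell(t)}\sum_{s\in I_t}D_{k(t),s}\le\frac Ct\sum_{s=1}^tG_{K,s}.$$
By the ergodic theorem, the right side tends to $C\,\mathbb EG_{K,0}$. By Lemma 4, this limit vanishes as $K\to\infty$. So the left side tends to zero almost surely, and Lemma 3 gives
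$$\limsup_t\frac1{\ell(t)}\sum_{s\in I_t}e_s^2\le4m\eta+m^{2-\kappa}\ln(1+m^\kappa).$$
Let $\eta\to0$ and $\kappa\to\infty$ along sequences, and apply the Cauchy–Schwarz inequality. ∎

## 5 A Characterization for General Averages

A *scheme* is a sequence $(w_n)$ of finitely supported probability distributions on $\mathbb N=\{1,2,\dots\}$ such that $w_n(t)\to0$ for every $t$. It is *achievable* if some forecaster has $\sum_tw_n(t)e_t\to0$ almost surely on every source.

For $J\subseteq\mathbb N$ and $\delta>0$, define
$$K_\delta(J)=\sup_{A}\frac{\big|\{x\in\mathbb Z:\ \sup_nw_n(J\cap(A-x))>\delta\}\big|}{|A|},$$
where $A$ ranges over nonempty finite subsets of $\mathbb Z$. This is a Tauberian constant in the sense of harmonic analysis. It measures how many starting points a set of bad rounds can spoil, per bad round.

Let $\tau_0=1$ and $\tau_j=2^{\tau_{j-1}}$. The *scales* are the integer intervals $S_0=\{1\}$ and $S_j=(\tau_{j-1},\tau_j]$. The same tower growth appears in the stopping times of Morvai (2003).

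A scheme is *tame* if, for every $\gamma>0$, there is an $r$ such that each $w_n$ puts mass at least $1-\gamma$ on some $r$ scales. Every scheme of uniform averages over intervals is tame.

**Theorem 3.**

1. *Over a finite alphabet, a tame scheme is achievable if and only if $\sup_jK_\delta(S_j)<\infty$ for every $\delta>0$. Necessity holds without tameness.*
2. *Over a countably infinite alphabet, a scheme is achievable if and only if $K_\delta(\mathbb N)<\infty$ for every $\delta>0$.*

*In each part, a single forecaster proves sufficiency for all schemes at once.*

**Corollary 2.**

1. *Uniform averages over $\{1,4,\dots,n^2\}$ are achievable over every countable alphabet.*
2. *Uniform averages over $\{2,4,\dots,2^n\}$ are not achievable, even over the binary alphabet.*
3. *Uniform averages over $(\tau_n-n,\tau_n]$ are achievable over finite alphabets, but not over countably infinite ones.*

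### 5.1 Proof Overview

The full proofs are in Appendix C. They rest on two lemmas. The first is a case of the transference principle of Calderón (1968). The second uses the random translations of Stein (1961).

**Lemma 5.** *For every stationary random set $E\subseteq\mathbb Z$ and every $J$ with $K_\delta(J)<\infty$,*
$$\mathbb P\Big(\sup_nw_n(J\cap E)>\delta\Big)\le K_\delta(J)\,\mathbb P(0\in E).$$

**Lemma 6.** *Let $J\subseteq[1,N]$, let $P\ge N$ be an integer, and let $\varepsilon\in(0,1)$. Suppose $K_\delta(J)>2(1+\ln(1/\varepsilon))/\varepsilon$. Then there is a set $E\subseteq\mathbb Z_P$ with $|E|\le\varepsilon P$ such that*
$$\sup_nw_n(\{t\in J:x+t\in E\})>\delta$$
*for at least $(1-\varepsilon)P$ values of $x\in\mathbb Z_P$.*

For sufficiency over a finite alphabet, we use one sliding estimator throughout each scale. Its large errors lie in stationary sets whose densities are summable over the scales, because the entropy drops telescope. Lemma 5 then applies.

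For necessity, we write random bits on the periodic sets given by Lemma 6. The true conditional law identifies the phase before the hard rounds begin, while the forecaster sees each bit for the first time.

## 6 Conclusion and Discussion

We determined the shortest windows on which universal prediction succeeds almost surely. For unrestricted sources, the classical Cesàro guarantee cannot be localized to any sublinear window. Under the memory conditions of Table 1 it can, down to thresholds that one forecaster attains.

Two questions remain. For rapidly growing $\psi$ and general $\ell$, Theorems 1 and 2 differ by a factor $1+\gamma$ in the argument of $\psi$. Over finite alphabets, we do not have a characterization of schemes that are not tame.

## A Missing Proofs in Section 3

### A.1 The Source

Choose $\gamma'\in(0,\gamma)$ so that $\theta=\gamma'/(1+\gamma)$ satisfies $\theta(1-1/m)>c$. Then choose an integer $r\ge1$ with $(1+1/r)(1+\gamma')<1+\gamma$.

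For a word $u$ whose length is a multiple of $r$, let $\mathrm{enc}(u)$ be obtained by splitting $u$ into groups of $r$ symbols and inserting a $1$ before each group.

For each level $j\ge1$ we will choose a time $t_j$. Put $\ell_j=\ell(t_j)$ and $\lambda_j=\log_m\ell_j$. Let $c_j$ and $y_j$ be the least multiples of $r$ that are at least $\lambda_j$ and $\gamma'\lambda_j$, respectively. The $i$th *cell* of level $j$ is
$$C_{j,i}=\underbrace{1\,0^{r+1}\,1^j\,0}_{\text{tag}}\ \ \mathrm{enc}(\langle i\rangle)\ \ \mathrm{enc}(Y_{j,i}).$$
Here $\langle i\rangle$ is the $c_j$-digit base-$m$ expansion of $i$, most significant digit first. The *payload* $Y_{j,i}$ is a word of length $y_j$, arbitrary for now.

Let $a_j$ be the length of the tag and $b_j$ the length of a cell. Define
$$d_j=a_j+b_j+2r+2,\qquad n_j=\lceil(\ell_j+d_j)/b_j\rceil,$$
$$W_j=C_{j,0}\cdots C_{j,n_j-1}\,1,\qquad B_j=W_j\,0^{r+2}.$$

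We have $d_j=(1+1/r)(1+\gamma')\lambda_j+O(r+j)$. So every sufficiently large $t_j$ satisfies
$$d_j\le(1+\gamma)\lambda_j,\qquad n_j\le\ell_j,\qquad|B_j|\le2\ell_j,\qquad\theta\,\ell(\ell_j)\ge j^3. \tag{3}$$
In particular, all counters fit in $c_j$ digits. By hypothesis, we can choose an increasing sequence $(t_j)$ that also satisfies
$$t_j\ge4^{j+2}\,\ell_j\,\psi((1+\gamma)\lambda_j).$$
Set $\pi_j=2^{j+2}/t_j$ and $\varepsilon_j=\pi_j|B_j|$. Then
$$\varepsilon_j\le\varepsilon_j\psi(d_j)\le2^{-j-1}. \tag{4}$$

Let $B_0$ be the one-letter word $0$, and let $\pi_0=1-\sum_{j\ge1}\pi_j$. The source is the stationary concatenation of independent blocks, each equal to $B_j$ with probability $\pi_j$.

Formally, let $Z_t=(j,i)$ record the type of the current block and the position within it. The mean block length $\mu$ lies in $[1,2]$. So $Z$ is an irreducible, positive recurrent Markov chain with stationary probabilities $\pi_j/\mu\le\pi_j$. The symbol $X_t$ is a function of $Z_t$, so $X$ is stationary and ergodic.

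### A.2 Bounding the Memory

We show that the source lies in $\mathcal P_\psi$ for every choice of payloads. As in Morvai and Weiss (2007), call a word $v$ of positive probability a *memory word* if the law of the next symbol after $uv$ is the same for all $u$ with $\mathbb P(uv)>0$.

Each $W_j$ begins and ends with $1$. Its runs of zeros have length at most $r$, except for one run of length $r+1$ in each tag. Consecutive copies of these words are separated by at least $r+2$ zeros. Consider a word $v$ of length $n\ge n_0:=2r+3$.

**Case 1: $v$ contains $0^{r+2}$.** The last of these zeros ends a block. The chain regenerates there, so $v$ is a memory word.

**Case 2: $v$ does not contain $0^{r+2}$.** Delete $r+1$ symbols from each end of $v$, and call the rest its *core*. In any occurrence of $v$, the core lies inside a single copy of some $W_j$. Indeed, a core position in a separating run would force $0^{r+2}$ to appear in $v$.

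**Claim 1.** *In Case 2, suppose some occurrence has its core in $W_j$, and $n\ge d_j$. Then in every occurrence the core occupies the same position in a copy of $W_j$.*

*Proof.* The core has length at least $a_j+b_j$, so it contains a complete tag. The tag determines $j$ and the offset of the core within a cell.

The first $b_j$ symbols of the core cover each offset once. They contain some number $g\in[0,c_j]$ of the low digits of a counter $i$, and the other $c_j-g$ digits of the counter $i+1$. The low digits of $i$ determine those of $i+1$. Hence they determine $i$, and with it the position. ∎

By the Markov property of $Z$, a word as in Claim 1 is a memory word. So $X_{-n+1}^0$ can fail to be a memory word only if the first position of its core lies in some $W_j$ with $d_j>n$. Memory words contribute nothing to $h_n-h_\infty$, and therefore
$$h_n-h_\infty\le\ln m\sum_{j:\,d_j>n}\varepsilon_j\qquad(n\ge n_0).$$
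Summation by parts and (4) give
$$\begin{aligned}
\sum_{n>n_0}\psi(n)(h_{n-1}-h_n)&=\psi(n_0+1)(h_{n_0}-h_\infty)+\sum_{n>n_0}\big(\psi(n+1)-\psi(n)\big)(h_n-h_\infty)\\
&\le\ln m\sum_j\varepsilon_j\psi(d_j)<\infty .
\end{aligned}$$

### A.3 Proof of Theorem 1

Draw all payload symbols independently and uniformly, independently of $Z$ and of the forecaster's seed.

**The word appears in time.** Let $\mathcal G_j$ be the event that the block covering time $1$ has type less than $j$, and that the first later block of type $j$ ends by time $t_j$.

The first condition fails with probability at most $\sum_{i\ge j}\varepsilon_i\le2^{-j}$. When it holds, the initial block ends by time $2\ell_j\le t_j/2$.

By Wald's identity, the later blocks, up to and including the first of type $j$, have expected total length $\mu/\pi_j\le2^{-j-1}t_j$. Markov's inequality now gives $\mathbb P(\mathcal G_j^c)\le2^{1-j}$.

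**The true law predicts a whole window.** On $\mathcal G_j$, let $t+1$ be the last position of the last cell in this first copy of $W_j$. Then $\ell_j\le t\le t_j$, so
$$\ell(\ell_j)\le\ell(t)\le\ell_j.$$
For each $s\in I_t$, the symbol $X_{s+1}$ lies in this copy and is preceded by at least $d_j$ of its symbols. By Claim 1, $p_s$ is the point mass at $X_{s+1}$. Thus $e_s=1-q_s(X_{s+1})$.

**The forecaster does not.** Payload symbols come last in each cell and in each encoded group. They therefore make up at least a fraction $y_j/b_j\ge\theta$ of every suffix of $C_{j,0}\cdots C_{j,n_j-1}$. So at least $\theta\ell(t)\ge j^3$ rounds of $I_t$ predict a payload symbol.

Condition on $Z$ and the seed. In each of these rounds, $X_{s+1}$ is uniform and independent of $X_1^s$, so $e_s$ has conditional mean $1-1/m$. By the Azuma–Hoeffding inequality, for $j\ge2$,
$$\mathrm{Err}_\ell(t)\ge\theta\,(1-1/m-1/j)$$
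except with probability at most $e^{-2j}$.

The Borel–Cantelli lemma gives $\limsup_t\mathrm{Err}_\ell(t)\ge\theta(1-1/m)>c$ almost surely. By Fubini's theorem, this holds almost surely for some fixed choice of payloads. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 3

Write $I_t=[u,t]$. Iterating (2) from $v_u(u)=1/u$ gives
$$1\ge v_{t+1}(u)=\frac{R(X_{u+1}^{t+1})}{(t+1)\prod_{s\in I_t}q_s(X_{s+1})}.$$

Let $\mathsf U$ be the uniform distribution. Set $g_s=\mathsf U$ for the first $k$ rounds of $I_t$, and $g_s=(1-\eta)M_{k,s}+\eta\mathsf U$ for the others. Each $g_s$ is a function of $X_1^s$. By Lemma 2, the interval regret satisfies
$$\sum_{s\in I_t}\ln\frac{g_s(X_{s+1})}{q_s(X_{s+1})}\le\rho(k,\ell)+\ln(t+1). \tag{5}$$

Let $\chi_s=\sum_a(p_s(a)-g_s(a))^2/g_s(a)$. Hölder's inequality and the standard bound $(\sum_a\sqrt{p(a)q(a)})^2\le1-\mathrm{TV}(p,q)^2$ give
$$\sum_ap_s(a)\Big(\frac{q_s(a)}{g_s(a)}\Big)^{1/3}\le\Big(\sum_a\sqrt{p_s(a)q_s(a)}\Big)^{2/3}(1+\chi_s)^{1/3}\le\exp\Big(\frac{\chi_s-e_s^2}3\Big).$$
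Consequently the product
$$\prod_{s\in I_t}\Big(\frac{q_s(X_{s+1})}{g_s(X_{s+1})}\Big)^{1/3}\exp\Big(\frac{e_s^2-\chi_s}3\Big)$$
has expectation at most $1$. By Markov's inequality and Borel–Cantelli, it is almost surely at most $t^2$ for all large $t$. Together with (5), this yields
$$\sum_{s\in I_t}e_s^2\le\sum_{s\in I_t}\chi_s+\rho(k,\ell)+7\ln(t+1).$$

In the first $k$ rounds, $\chi_s\le m$. In the others, $s\ge k$, so
$$\chi_s\le\frac{2m}\eta\mathrm{TV}(p_s,g_s)^2\le\frac{4m}\eta\big(D_{k,s}+\eta^2\big).$$
Summing these bounds proves the lemma. ∎

### B.2 Proof of Lemma 4

Lemma 1 and the triangle inequality give $\mathbb ED_{k,0}\le8(h_k-h_\infty)$.

Group the integers $k\ge K$ by the value of $\lfloor\log_2\psi(k)\rfloor$. Let $K=k_1<k_2<\cdots$ be the least elements of the groups. Then
$$G_{K,0}\le2\sum_i\psi(k_i)D_{k_i,0}\qquad\text{and}\qquad\sum_{i:\,k_i<n}\psi(k_i)\le4\psi(n).$$
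Therefore
$$\mathbb EG_{K,0}\le16\sum_i\psi(k_i)\sum_{n>k_i}(h_{n-1}-h_n)\le64\sum_{n>K}\psi(n)(h_{n-1}-h_n).$$
This proves the lemma. ∎

## C Missing Proofs in Section 5

The definition of $K_\delta$ directly gives
$$K_\delta(J)\le|J|,\qquad K_{2\delta}(J\cup J')\le K_\delta(J)+K_\delta(J'). \tag{6}$$

### C.1 Proof of Lemma 5

First suppose $J\subseteq[1,N]$, and let $A=E\cap[1,T+N]$. For $0\le x<T$, we have $J\cap(E-x)=J\cap(A-x)$. Taking expectations in the definition of $K_\delta(J)$ gives
$$T\;\mathbb P\Big(\sup_nw_n(J\cap E)>\delta\Big)\le K_\delta(J)\,(T+N)\,\mathbb P(0\in E).$$
Let $T\to\infty$. For infinite $J$, apply this to $J\cap[1,N]$ and let $N\to\infty$. ∎

### C.2 Proof of Lemma 6

Put $K=2(1+\ln(1/\varepsilon))/\varepsilon$. Choose $A$ so that
$$H=\{x:\sup_nw_n(J\cap(A-x))>\delta\}$$
has more than $K|A|$ elements.

Partition $\mathbb Z$ into intervals $B$ of length $N$. Whether a point of $B$ lies in $H$ depends only on $A_B=A\cap(B\cup(B+N))$. Each point of $A$ belongs to two sets $A_B$. So for some $B$, the sets $H'=H\cap B$ and $A'=A_B$ satisfy $|H'|>K|A'|/2$. Reduction modulo $P$ is injective on $H'$.

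Take $\nu=\lceil(P/|H'|)\ln(1/\varepsilon)\rceil$ independent uniform shifts $u_i\in\mathbb Z_P$. The expected fraction of $\mathbb Z_P$ outside $\bigcup_i(H'+u_i)$ is at most $\varepsilon$. Fix shifts for which this fraction is at most $\varepsilon$, and let $E=\bigcup_i(A'+u_i)$. Every covered $x$ has the required property, and $|E|\le\nu|A'|\le\varepsilon P$. ∎

### C.3 Sufficiency in Theorem 3

**Finite alphabets.** We average the code over suffixes, as in Han et al. (2023):
$$Q_n(\cdot\mid x_1^n)=\frac1{n+1}\sum_{i=0}^nR(\cdot\mid x_{n-i+1}^n).$$
For $k\le n$, Jensen's inequality, stationarity and Lemma 2 give
$$\mathbb E[-\ln Q_n(X_{n+1}\mid X_1^n)]\le\frac{\mathbb E[-\ln R(X_1^{n+1})]}{n+1}\le h_k+\zeta(k,n),$$
where $\zeta(k,n)=(k\ln m+\rho(k,n+1))/(n+1)$. Hence
$$\mathbb E\,\mathrm{KL}\big(M_{n,n}\,\|\,Q_n(\cdot\mid X_1^n)\big)\le h_k-h_n+\zeta(k,n). \tag{7}$$

Let $q_1$ be uniform. For $t\in S_j$ with $j\ge1$, predict $q_t=Q_n(\cdot\mid X_{t-n+1}^t)$ with $n=\tau_{j-1}$. For all $t\in\mathbb Z$, define
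$$f_{j,t}=\max_{n\le i\le\tau_j}\mathrm{TV}\big(Q_n(\cdot\mid X_{t-n+1}^t),\,M_{i,t}\big).$$
This sequence is stationary in $t$, and $e_t\le f_{j,t}$ for $t\in S_j$.

For $j\ge3$, apply (7) with $k=\tau_{j-3}$, Pinsker's inequality and Lemma 1. This gives
$$\mathbb Ef_{j,0}^2\le4(h_{\tau_{j-3}}-h_{\tau_j})+\zeta(\tau_{j-3},\tau_{j-1}).$$
The first terms telescope, and the second terms are summable because $n=2^{2^k}$. Thus $\sum_j\mathbb Ef_{j,0}^2<\infty$.

Fix $\gamma>0$, take $r$ from the definition of tameness, and let $\delta=\gamma/r$. The stationary sets $E_j=\{t:f_{j,t}>\gamma\}$ have summable densities. By Lemma 5 and Borel–Cantelli, there is almost surely a $j_0$ such that $w_n(S_j\cap E_j)\le\delta$ for all $j>j_0$ and all $n$. Therefore
$$\sum_tw_n(t)e_t\le w_n([1,\tau_{j_0}])+2\gamma+r\delta.$$
The upper limit is at most $3\gamma$, and $\gamma$ is arbitrary.

**Countable alphabets.** We use the following theorem of Algoet (1992); see also Morvai et al. (1996). For a Polish alphabet, there are estimators $\widehat P_n$ such that, on every source, $\widehat P_n(\cdot\mid X_{-n+1}^0)$ almost surely converges weakly to $\mathbb P(X_1\in\cdot\mid X_{-\infty}^0)$. On a countable discrete alphabet, this is convergence in total variation.

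Predict $q_t=\widehat P_t(\cdot\mid X_1^t)$, and put
$$f_{L,t}=\sup_{n\ge L}\mathrm{TV}\big(\widehat P_n(\cdot\mid X_{t-n+1}^t),M_{n,t}\big).$$
Then $e_t\le f_{L,t}$ for $t\ge L$. By the cited theorem and martingale convergence, $f_{L,0}\to0$ almost surely. Lemma 5 gives
$$\mathbb P\Big(\limsup_n\sum_tw_n(t)e_t>2\delta\Big)\le K_\delta(\mathbb N)\,\mathbb P(f_{L,0}>\delta).$$
Let $L\to\infty$, and then $\delta\to0$. ∎

### C.4 Necessity in Theorem 3

We first treat finite alphabets, using only the letters $0$ and $1$. Suppose $\sup_jK_{2\delta}(S_j)=\infty$ for some $\delta$. Split each large scale $S_j$ at $\tau_{j-1}^2$. By (6), there are intervals $J=(L,N]$ with $N\le2^{\sqrt L}$ for which $L$ and $K_\delta(J)$ are both arbitrarily large.

**The source.** Start with $N_0=P_0=0$. For $j\ge1$, put $\varepsilon_j=2^{-j}/(N_{j-1}+1)$. Choose one of the above intervals, $J_j=(L_j,N_j]$, such that

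- $L_j>P_{j-1}$;
- $g_j:=\lfloor\sqrt{L_j}/3\rfloor\ge2/\varepsilon_j$;
- $K_\delta(J_j)$ meets the hypothesis of Lemma 6 with $\varepsilon_j$.

Choose a prime $P_j\in(N_j,2N_j]$, and let $E_j\subseteq\mathbb Z_{P_j}$ be given by Lemma 6. Let $F_j$ consist of $E_j+1$ and the multiples of $g_j$ in $\{0,\dots,P_j-1\}$. Its density is at most $2\varepsilon_j$.

Write independent fair bits $\omega_j(z)$ at the points $z\in F_j$, and draw independent uniform phases $U_j\in\mathbb Z_{P_j}$. Layer $j$ is *active* at time $t$ if $U_j+t\in F_j$. Almost surely, only finitely many layers are active at each time. Let $X_t=\omega_j(U_j+t)$ for the largest active $j$, and let $X_t=0$ if no layer is active.

For fixed $\omega$, this process is a factor of the rotation by $(1,1,\dots)$ on $\prod_j\mathbb Z_{P_j}$. The primes are distinct, so the process is stationary and ergodic.

Let $\mathcal A_j$ be the event that no layer above $j$ is active during $[1,N_j+1]$. By the choice of the $\varepsilon_i$, we have $\mathbb P(\mathcal A_j^c)\le2^{1-j}$.

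**The phase can be decoded.** Call $u\in\mathbb Z_{P_j}$ *compatible* if $X_s=\omega_j(u+s)$ for every $s\in[1,L_j]$ with $u+s\in F_j$. On $\mathcal A_j$, the true phase is compatible.

Condition on all phases and all other layers, and take $u\ne U_j$. Compatibility of $u$ imposes at least $\lfloor L_j/g_j\rfloor\ge2\sqrt{L_j}+1$ equations. Each equates a different bit $\omega_j(u+s)$ either to a constant or to $\omega_j(U_j+s)$.

Translation by $u-U_j$ is a single cycle of length $P_j$, and there are fewer than $P_j$ equations. They therefore contain no cycle, and each halves the probability. So some wrong phase is compatible with probability at most
$$P_j\,2^{-2\sqrt{L_j}-1}\le2^{-\sqrt{L_j}}.$$

Let $\widehat U_j$ be the least compatible phase, or $0$ if there is none. It is a function of $\omega$ and $X_1^{L_j}$. The event $\mathcal B_j=\mathcal A_j^c\cup\{\widehat U_j\ne U_j\}$ has probability tending to zero.

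**The true law predicts the hard rounds.** If $t\in J_j$ and $\widehat U_j+t\in E_j$, then
$$1-p_t\big(\omega_j(\widehat U_j+t+1)\big)\le\mathbb P(\mathcal B_j\mid\omega,X_1^t).$$
By Doob's maximal inequality, the right side stays below $1/8$ for all $t$, except with probability at most $8\,\mathbb P(\mathcal B_j)$.

Put $T_j=\{t\in J_j:U_j+t\in E_j\}$. With probability $1-o(1)$, we therefore have $p_t(X_{t+1})\ge7/8$ for all $t\in T_j$.

**The forecaster does not.** By Lemma 6, with probability $1-o(1)$, the event $\mathcal A_j$ holds and some $n$ satisfies $w_n(T_j)>\delta$. Let $n_j$ be the least such index. These events and this index depend only on the phases.

Condition on such phases and on the seed. Since $P_j\ge N_j+1$, each $X_{t+1}$ with $t\in T_j$ is a fair bit independent of $X_1^t$. So the variable
$$\sum_{t\in T_j}w_{n_j}(t)\big(1-q_t(X_{t+1})\big)$$
lies in $[0,w_{n_j}(T_j)]$ and has mean at least $w_{n_j}(T_j)/2$. It is at least $w_{n_j}(T_j)/4$ with probability at least $1/3$.

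Since $e_t\ge p_t(X_{t+1})-q_t(X_{t+1})$, we obtain
$$\sum_tw_{n_j}(t)e_t\ge\delta/8$$
with probability at least $1/3-o(1)$. Hence this happens for infinitely many $j$ with probability at least $1/3$. The corresponding indices $n_j$ tend to infinity, because each $w_n$ has finite support and $L_j\to\infty$. By Fubini's theorem, the forecaster fails on the source given by some fixed $\omega$.

**Countable alphabets.** Suppose $K_{2\delta}(\mathbb N)=\infty$. By (6), $K_\delta((L,\infty))=\infty$ for every $L$. Since the $w_n$ have finite support, $K_\delta((L,N])\to\infty$ as $N\to\infty$.

Repeat the construction without the restriction $N\le2^{\sqrt L}$, and let layer $j$ write the letter $(j,z,\omega_j(z))$ at position $z$. The restriction was used only to decode the phase. On $\mathcal A_j$, the phase can now be read from any letter of layer $j$ in $X_1^{L_j}$, and such a letter exists. The rest of the proof is unchanged. ∎

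### C.5 Proof of Corollary 2

**Part 1.** Bourgain (1988) proved that the operator $f\mapsto\sup_n\frac1n\sum_{i\le n}|f(\cdot+i^2)|$ is bounded on $\ell^2(\mathbb Z)$. Applying it to indicators gives $K_\delta(\mathbb N)=O(\delta^{-2})$.

**Part 2.** We use the torus construction of Akcoglu et al. (1996) within a single scale. Fix $d\ge2$ and put $N=2^d$. For large $j$, assign to each $v\in\{0,\dots,N-1\}^d$ its own block of exponents $(2^{i-1},2^i]$, chosen so that $2^a\in S_j$ for every $a$ in the block. This is possible because the number of such blocks tends to infinity with $j$.

For each residue $b$ modulo $d$, choose $\alpha_b\in[0,1)$ as follows. Whenever $a\equiv b\pmod d$ lies in the block of $v$, the binary digits $a+1,\dots,a+d$ of $\alpha_b$ spell $v_b$. These digit ranges are disjoint, and
$$2^a\alpha_b\bmod1\in[v_b/N,(v_b+1)/N].$$

For $u$ uniform on $[0,1)^d$, let
$$E=\{t:\ u_b+t\alpha_b\bmod1\in[0,2/N]\text{ for some }b\}.$$
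This set is stationary and has density at most $2d/N$.

For every $u$, some $v$ satisfies $u_b+v_b/N\bmod1\in[0,1/N)$ for all $b$. Then $E$ contains $2^a$ for every $a$ in the block of $v$, so $\sup_nw_n(S_j\cap E)\ge1/2$. Lemma 5 gives $K_{1/3}(S_j)\ge2^d/(2d)$, which is unbounded in $d$.

**Part 3.** Each $w_n$ lies in one scale, and each scale meets at most one $w_n$. Since $\sum_xw_n(A-x)=|A|$, we get $K_\delta(S_j)\le1/\delta$.

Now take $A=[1,2n]$. For $j\le n$, every integer $x\in[n-\tau_j,2n-\tau_j]$ satisfies $w_j(A-x)=1$. After discarding $o(n)$ values of $j$, these intervals are disjoint. Hence $K_{1/2}(\mathbb N)\ge(1-o(1))\,n/2$ for all $n$, so $K_{1/2}(\mathbb N)=\infty$. ∎
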